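\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\underline{1}}
\newcommand{\cM}{\mathcal{M}(\mathcal{T},\nu)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Sharp network-independent semistability conditions for distributed cooperative droop controlled DC microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers resistive DC microgrids whose generators are ideal voltage sources with droop, first-order current filters and distributed PI current sharing control. Xiang, Wang, Li and Wei gave two sufficient conditions for semistability, each of which needs the conductance matrix and exact equalities between parameters of different nodes. Here all node parameters may differ. We ask when every microgrid built from a finite set of node types is semistable, whatever its size, topology and lines, given lower bounds on the loads and an upper bound on the integral gains, both scaled by the droop. A frequency-wise $2\times2$ matrix inequality per type is proved sufficient in its strict form and necessary in its non-strict form. When the integral action is slow, in an explicit sense, two scalar inequalities per type are necessary and sufficient. For slow pure integral control, with droop resistance times load conductance at least $\epsilon$, they say that the products of integral gain and current rating differ by a factor of at most $(\sqrt{1+\epsilon}+\sqrt{\epsilon})^4$. In this case the strict inequality also gives stability for every bounded time-varying conductance matrix that respects the load bound.
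\end{abstract}

\section{Introduction}
The generators of a DC microgrid should carry the load in proportion to their ratings. Droop control does this only approximately, because the line resistances make the terminal voltages unequal. A secondary controller, in which neighboring converters compare their per-unit currents and correct their voltage set points, removes the error \cite{Nasirian}. The converters are then coupled through two networks, one electrical and one informational, and the interaction of the two can destroy stability.

Xiang, Wang, Li and Wei \cite{Xiang} studied this loop with droop, current filters and a PI secondary controller. They identified semistability \cite{Bernstein} as the relevant property. Their main theorem \cite[Theorem 1]{Xiang} gives two sufficient conditions. Condition c1) needs a common full-load voltage drop and a common PI ratio, and condition c2) needs common filters and common gains. Both also assume that a certain product involving the conductance matrix has a positive semidefinite symmetric part. The case of a general time-varying conductance matrix is left open there.

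Later work obtained stability on arbitrary topologies from an exact symmetry. In \cite{Tucci}, an integral controller is proved stable when the ratings are equal or the two Laplacians satisfy a commutation relation, and an example shows that stability can fail otherwise. The controllers of \cite{Cucuzzella,Trip,Nahata} weight both the measured currents and the voltage corrections by the inverse ratings. These papers use different controllers and treat converter and line dynamics, which are not modeled here. They do not determine how much asymmetry the loop of \cite{Xiang} tolerates.

Another line of work certifies a heterogeneous network by frequency-wise tests on its components \cite{Jonsson,Lestas}, in the spirit of integral quadratic constraints \cite{Megretski}. In \cite{Laib}, such tests are combined by homotopy to give sufficient conditions for DC microgrids with decentralized controllers. Our sufficiency proof follows this approach, with one multiplier for each of the two networks.

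This paper determines when the loop of \cite{Xiang} is semistable independently of the network. A node is described by a type $(w,\tau,r,\epsilon)$. Here $w$ is the integral gain times the current rating, $\tau$ is the filter time constant, $r$ is the ratio of proportional to integral gain, and $\epsilon$ bounds the droop resistance times the load conductance from below. A number $\nu$ bounds the time constants of the integral action from below. For a finite set of types we prove the following.
\begin{itemize}
\item A $2\times 2$ inequality per type and frequency, if strict, makes all microgrids with these data semistable. If its non-strict form fails, one of them is exponentially unstable, even with unit information weights and identical electrical and information graphs (Theorem~\ref{th1}).
\item If $\tau+2r<\nu$ for each type, all these microgrids are semistable \emph{if and only if} there are $w_0>0$ and $p\ge0$ such that each type satisfies
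\[
(w-w_0)^2\le4\epsilon ww_0,\qquad (w\tau r-p)^2\le 4\nu w\tau p .
\]
For common $\tau$, $r$ and $\epsilon>0$, the threshold on the spread of $w$ is found for every $\nu>0$. With no bounds on loads and gains, all nodes must share $w$, $\tau$ and $r$ (Theorem~\ref{th2}).
\item If $r=0$ and $\tau<\nu$, the strict form of the first inequality gives stability for bounded time-varying conductance matrices that respect the load bounds (Theorem~\ref{th3}).
\end{itemize}
Necessity always refers to the whole class, and a particular microgrid may be stable although the test fails. Its proof starts with a convex separation, as in losslessness results for multipliers \cite{Meinsma}. Separation yields only complex Hermitian coupling matrices. The main step is to turn these into a resistor network and a communication graph, which is done with a modification of cyclic graph lifts \cite{Gross}.

Section~\ref{sec2} gives the model and its steady state. Section~\ref{sec3} contains the stability results. Two examples are worked out in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

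\section{Distributed cooperative droop control}\label{sec2}
\subsection{Dynamic model}
We keep the notation of \cite{Xiang}. The identity matrix is $E$, the vector of ones is $\one$, and $j=\sqrt{-1}$. Inequalities between Hermitian matrices are in the semidefinite order.

A microgrid has $n\ge2$ generator nodes and conductance matrix $Y=Y_s+Y_c$. The matrix $Y_s=\diag(G_{kk})\ge0$ contains the loads, and $Y_c$ is the Laplacian of a connected graph with line conductances $G_{ik}$. The information graph is undirected and connected, with weighted Laplacian $L=(l_{ik})$. We call the microgrid \emph{plain} if the information graph is the electrical graph with unit weights. This is the default setting of \cite{Xiang}.

Node $k$ has a filter time constant $\tau_k$, a droop resistance $R_k$, a rating $I_k^{max}$ and an integral gain $\beta_k$, all positive, and a proportional gain $\alpha_k\ge0$. The corresponding diagonal matrices are $D$, $R$, $\Upsilon$, $\Psi$ and $\Phi$. The filtered currents $I^m$, voltages $U$ and integrator states $\Theta$ obey
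\begin{equation}\label{eq:phys}
D\dot I^m=-I^m+YU,\qquad U=\Theta-RI^m-\Phi L\Upsilon^{-1}I^m,\qquad \dot\Theta=-\Psi L\Upsilon^{-1}I^m .
\end{equation}
This is system (III.4) of \cite{Xiang}, with the set points $U^d$ replaced by $\Theta=U^d+\Phi L\Upsilon^{-1}I^m$. The microgrid is \emph{semistable} if every solution has a limit. We call it \emph{unstable} if it has an eigenvalue with positive real part.

Put $w_k=\beta_kI_k^{max}$, $r_k=\alpha_k/\beta_k$, $W=\diag(w_k)$, $T=\diag(r_k)$, $M=\Psi^{-1}R\Upsilon$ and
\[
\tilde Y=R^{1/2}YR^{1/2},\qquad \tilde L=M^{-1/2}LM^{-1/2},\qquad K=W^{1/2}\tilde LW^{-1/2}.
\]
In the variables $\xi=R^{1/2}I^m$, $u=R^{-1/2}U$ and $\vartheta=R^{-1/2}\Theta$, system \eqref{eq:phys} reads
\begin{equation}\label{eq:sys}
D\dot\xi=-\xi+\tilde Yu,\qquad \dot\vartheta=-\eta,\qquad u=\vartheta-\xi-T\eta,\qquad \eta=K\xi .
\end{equation}
Up to the factor $\det D$, its characteristic polynomial is
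\begin{equation}\label{eq:char}
\det\big[s(E+sD+\tilde Y)+\tilde Y(E+sT)K\big].
\end{equation}

\subsection{Node types}
A \emph{type} is a tuple $\sigma=(w,\tau,r,\epsilon)$ with $w,\tau>0$ and $r,\epsilon\ge0$. Let $\mathcal T$ be a finite nonempty set of types and let $\nu\ge0$. The class $\cM$ consists of all microgrids, of any size, for which there is $\Sigma=\diag(\epsilon_k)$ such that $(w_k,\tau_k,r_k,\epsilon_k)\in\mathcal T$ for all $k$ and
\begin{equation}\label{eq:class}
\tilde Y\ge\Sigma,\qquad \nu\tilde L\le E .
\end{equation}
Since $Y\ge Y_s$ and $L\le2\diag(l_{kk})$, both inequalities follow from the local conditions
\begin{equation}
R_kG_{kk}\ge\epsilon_k,\qquad 2\nu\beta_kl_{kk}\le R_kI_k^{max},
\end{equation}
which do not involve the lines. The class is called semistable if all its members are.

From $0\le\nu\tilde L\le E$ we get $\nu\tilde L^2\le\tilde L$. Hence, for all complex $u$ and $\xi$, and $\eta=K\xi$,
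\begin{equation}\label{eq:qc}
u^*(\tilde Y-\Sigma)u\ge0,\qquad \eta^*W^{-1}(\xi-\nu\eta)\ge0 ,
\end{equation}
and both quantities are real.

\subsection{Steady state}
The following fact is contained in the proof of \cite[Theorem 1]{Xiang}. A short proof is included.

\begin{lemma}\label{lem1}
Zero is an algebraically simple eigenvalue of \eqref{eq:phys}.
\end{lemma}
\begin{IEEEproof}
The system matrix maps into the hyperplane $\mathcal H=\{\one^T\Psi^{-1}\Theta=0\}$. It therefore suffices to show that the only equilibrium in $\mathcal H$ is zero. An equilibrium has $I^m=c\Upsilon\one$, $YU=I^m$ and $\Theta=U+RI^m$. If $Y_s\ne0$, then $Y$ is a nonsingular M-matrix and $Y^{-1}$ has nonnegative entries. So $\Theta$ is $c$ times a positive vector, and $c=0$ on $\mathcal H$. If $Y_s=0$, then $\one^TI^m=0$ gives $c=0$. So $\Theta=U$ is a multiple of $\one$, which vanishes on $\mathcal H$.
\end{IEEEproof}

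Thus a microgrid is semistable exactly when its other $2n-1$ eigenvalues have negative real parts. Every solution then converges to a state with equal per-unit currents.

\section{Stability analysis}\label{sec3}
\subsection{A test on the node types}
For a type $\sigma$ and $s\in\mathbb C$, write
\[
f=1+\tau s,\qquad q=1+rs,\qquad \hat f=f+\epsilon,\qquad \hat q=q+\nu s .
\]
A pair $(\lambda,\mu)\in\mathbb C^2$ is \emph{admissible} if it is nonzero, $\re\lambda\ge0$ and $\im\mu\ge0$. For $s=j\omega$ with $\omega>0$, define
\begin{equation}\label{eq:Pi}
\Pi_\sigma(\omega,\lambda,\mu)=\begin{bmatrix}2w\re(\lambda\hat f)&-(\lambda wfq+\mu)\\[2pt] -\overline{(\lambda wfq+\mu)}&2\re(\bar\mu\hat q)\end{bmatrix}.
\end{equation}
Three lemmas are needed to construct unstable microgrids.

\begin{lemma}\label{lem2}
If $x,y\in\mathbb C^N$ and $x^*y$ is real and positive, then $Hx=y$ for some positive definite matrix of the form $H=\gamma E-vv^*$.
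\end{lemma}
\begin{IEEEproof}
Take $\gamma>\|y\|^2/x^*y$. By the Cauchy--Schwarz inequality, $d=\gamma\|x\|^2-x^*y>0$. Put $v=(\gamma x-y)/\sqrt d$. Then $v^*x=\sqrt d$, so $Hx=y$. Also $\gamma-\|v\|^2=(\gamma x^*y-\|y\|^2)/d>0$.
\end{IEEEproof}

For $m\ge2$, let $\zeta=\exp(2\pi j/m)$ and $\mathbf e=\col(1,\zeta,\dots,\zeta^{m-1})$. Let $S$ be the cyclic shift matrix with $S\mathbf e=\zeta\mathbf e$.

\begin{lemma}\label{lem3}
Let $H=\gamma E-vv^*>0$ have order $N$, with $v_k=|v_k|\zeta^{a_k}\ne0$ for integers $a_k$. There is a real symmetric matrix $\hat H$ of order $Nm$, with negative off-diagonal entries and a positive null vector, such that $0\le\hat H\le\gamma E$ and $\hat H(x\otimes\mathbf e)=(Hx)\otimes\mathbf e$ for all $x$.
\end{lemma}
\begin{IEEEproof}
Let $B=\col(|v_1|S^{a_1},\dots,|v_N|S^{a_N})$. Its entries are nonnegative, $B\one$ is positive, and $B^TB=\|v\|^2E$. Define $c>0$ by $(1+cm)\|v\|^2=\gamma$, and put
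\[
\hat H=\gamma E-B(E+c\,\one\,\one^T)B^T .
\]
The off-diagonal entries are negative, the eigenvalues lie in $\{0,\gamma-\|v\|^2,\gamma\}$, and $\hat HB\one=0$. The last claim follows from $B^T(x\otimes\mathbf e)=(v^*x)\mathbf e$, $\one^T\mathbf e=0$ and $B\mathbf e=v\otimes\mathbf e$.
\end{IEEEproof}

\begin{lemma}\label{lem4}
Suppose that $\cM$ contains an unstable microgrid with both graphs complete, $R_kG_{kk}=\epsilon_k$ for all $k$, and $\nu\tilde L<E$. Then it contains a plain unstable microgrid.
\end{lemma}

The proof is in the Appendix. We can now state the general test.

\begin{theorem}\label{th1}
Let $\mathcal T$ be a finite set of types and $\nu\ge0$.
\begin{enumerate}
\item[i)] Suppose that for every $\omega>0$ there is an admissible pair with $\Pi_\sigma(\omega,\lambda,\mu)>0$ for all $\sigma\in\mathcal T$. Then $\cM$ is semistable.
\item[ii)] Suppose that for some $\omega>0$ there is no admissible pair with $\Pi_\sigma(\omega,\lambda,\mu)\ge0$ for all $\sigma\in\mathcal T$. Then $\cM$ contains a plain unstable microgrid.
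\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For a type $\sigma$, $s\in\mathbb C$ and $z=\col(u,\vartheta)\in\mathbb C^2$, put
\begin{equation}\label{eq:node}
\xi=q\vartheta-u,\qquad \eta=-s\vartheta,
\end{equation}
and define
\begin{align*}
P_1(\sigma,z)&=\bar u(f\xi-\epsilon u)=fq\,\bar u\vartheta-\hat f|u|^2,\\
P_2(\sigma,z)&=w^{-1}\bar\eta(\xi-\nu\eta)=-\bar s\,w^{-1}\big(\hat q|\vartheta|^2-\bar\vartheta u\big).
\end{align*}
At $s=j\omega$, expansion gives
\begin{equation}\label{eq:id}
z^*\Pi_\sigma z=-2w\re(\lambda P_1+\lambda'P_2),\qquad \lambda'=j\bar\mu/\omega .
\end{equation}
Note that $\re\lambda'=\im\mu/\omega$.

i) Suppose that a member of the class has an eigenvector $(\xi,\vartheta)$ with eigenvalue $s=j\omega$, $\omega>0$. By \eqref{eq:sys}, relations \eqref{eq:node} hold at each node, and $\tilde Yu=(E+sD)\xi$. So $\sum_kP_1(\sigma_k,z_k)$ and $\sum_kP_2(\sigma_k,z_k)$ are the two nonnegative numbers in \eqref{eq:qc}. Then \eqref{eq:id} gives $\sum_kw_k^{-1}z_k^*\Pi_{\sigma_k}z_k\le0$. Hence all $z_k$ vanish, a contradiction. By Lemma~\ref{lem1}, the simple zero is the only eigenvalue on the imaginary axis, for every member of the class.

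Replace $(Y,L)$ by $(Y+gR^{-1},\delta L)$, with $g\ge0$ and $0<\delta\le1$. These microgrids stay in the class, so their number of eigenvalues in the open left half-plane is constant. It remains to show that this number is $2n-1$ for one choice of $(g,\delta)$.

Put $\tilde Y_g=\tilde Y+gE$. As $g\to\infty$, the matrix $(E+\tilde Y_g)^{-1}\tilde Y_gK$ tends to $K$, which has $n-1$ positive eigenvalues. Fix $g$ so large that the former matrix has $n-1$ eigenvalues with positive real parts, and let $\delta\to0$. Then $n$ roots of \eqref{eq:char} tend to the roots of $\det(E+sD+\tilde Y_g)$, which are negative. After the substitution $s=\delta s'$ and division by $\delta^n$, the polynomial tends to $\det[s'(E+\tilde Y_g)+\tilde Y_gK]$. By Hurwitz's theorem, $n-1$ further roots, of size $O(\delta)$, have negative real parts. This proves i).

ii) The construction has three steps.

\emph{Step 1: separation.} Call $s\in\mathbb C$ separable if there is a nonzero pair $(\lambda,\lambda')$ with nonnegative real parts such that $\re(\lambda P_1+\lambda'P_2)\le0$ for all $\sigma\in\mathcal T$ and all $z$. The pair can be taken on the unit sphere, so the separable points form a closed set. By \eqref{eq:id} and the hypothesis, $j\omega$ is not separable. Fix a non-separable $s$ with $\re s>0$.

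Consider the convex cone in $\mathbb C^2\cong\mathbb R^4$ generated by $(-1,0)$, $(0,-1)$ and all values of $(P_1,P_2)$. No nonzero real linear functional is nonpositive on it. So it is the whole space, and in particular it contains $(1,1)$. Since $P_1$ and $P_2$ are quadratic in $z$, the coefficients can be absorbed into $z$. We obtain types $\sigma_1,\dots,\sigma_N\in\mathcal T$ and vectors $z_1,\dots,z_N$ for which $\sum_kP_1(\sigma_k,z_k)$ and $\sum_kP_2(\sigma_k,z_k)$ are real and at least $1$. Stack the variables of \eqref{eq:node} into $u,\vartheta,\xi,\eta\in\mathbb C^N$, and form $W,D,T,\Sigma$ from these types.

\emph{Step 2: a Hermitian network.} By Lemma~\ref{lem2} there are positive definite matrices $H_1=\gamma_1E-v_1v_1^*$ and $H_0=\gamma_0E-v_0v_0^*$ with
\[
H_1u=(E+sD)\xi-\Sigma u,\qquad H_0W^{-1/2}(\xi-\nu\eta)=W^{-1/2}\eta .
\]
Put $H_2=(E+\nu H_0)^{-1}H_0$. It is positive definite, has the form $\gamma_2E-v_2v_2^*$ with $\gamma_2=\gamma_0/(1+\nu\gamma_0)$, and satisfies $H_2W^{-1/2}\xi=W^{-1/2}\eta$. Hence $(\xi,\vartheta)\neq0$ is an eigenvector, with eigenvalue $s$, of the complex system \eqref{eq:sys} with $\tilde Y=\Sigma+H_1$ and $\tilde L=H_2$.

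Perturb $v_1$ and $v_2$ so that all their entries are nonzero with arguments in $(2\pi/m)\mathbb Z$, for a common $m\ge2$. For a small enough perturbation, $H_1$ and $H_2$ stay positive definite and an eigenvalue stays in the open right half-plane.

\emph{Step 3: a physical network.} Take $m$ copies of each of the $N$ nodes. Let $\hat H_1,\hat H_2$ be given by Lemma~\ref{lem3}, with positive null vectors $g_1,g_2$. Consider the real system \eqref{eq:sys} with $\tilde Y=\Sigma\otimes E+\hat H_1$ and $\tilde L=\hat H_2$. On states $(\xi\otimes\mathbf e,\vartheta\otimes\mathbf e)$ it acts as the system of Step 2, so it is unstable. Define
\[
R=\diag(g_1)^{-2},\quad M=\diag(g_2)^2,\quad Y=R^{-1/2}\tilde YR^{-1/2},\quad L=M^{1/2}\tilde LM^{1/2}.
\]
Both $Y$ and $L$ are symmetric with negative off-diagonal entries. The row sums of $Y$ are $\epsilon_k/R_k$, and those of $L$ are zero. So $Y$ is a conductance matrix with $R_kG_{kk}=\epsilon_k$, and $L$ is a Laplacian. Finally choose
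\[
I_k^{max}=\sqrt{w_kM_{kk}/R_k},\qquad \beta_k=w_k/I_k^{max},\qquad \alpha_k=r_k\beta_k,
\]
so that $M=\Psi^{-1}R\Upsilon$. This is an unstable microgrid with types in $\mathcal T$ and $\nu\tilde L\le\nu\gamma_2E<E$. Lemma~\ref{lem4} completes the proof.
\end{IEEEproof}

\begin{remark}
At each frequency the test is a linear matrix inequality in four real unknowns, whatever the number of nodes. By part ii), no criterion that uses only $\mathcal T$ and $\nu$ can do better, except where the inequality is feasible but not strictly feasible. The size, lines, ratings and droop resistances of the unstable microgrid are chosen by the construction, subject to the prescribed types.
\end{remark}

\subsection{Explicit conditions}
In three cases the multipliers can be eliminated. Cases d1) and d3) also settle the boundary left by Theorem~\ref{th1}.

\begin{theorem}\label{th2}
Let $\mathcal T$ be a finite set of types.
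\begin{enumerate}
\item[d1)] Suppose that $\tau+2r<\nu$ for every type. Then $\cM$ is semistable if and only if there are $w_0>0$ and $p\ge0$ such that every type satisfies
\begin{align}
(w-w_0)^2&\le4\epsilon ww_0,\label{eq:low}\\
(w\tau r-p)^2&\le4\nu w\tau p.\label{eq:high}
\end{align}
\item[d2)] Suppose that $\nu>0$ and all types have the same $\tau$, $r$ and $\epsilon>0$. Let $\kappa=\max w/\min w$ and
\begin{equation}
c_*=\inf_{\omega>0}\big(|\chi|+|\chi-1|\big),\qquad
\chi=\Big(1+\frac{\epsilon}{1+j\omega\tau}\Big)\Big(1+\frac{j\omega\nu}{1+j\omega r}\Big).
\end{equation}
Then $\cM$ is semistable if $\sqrt\kappa+1/\sqrt\kappa<2c_*$, and is not semistable if $\sqrt\kappa+1/\sqrt\kappa>2c_*$.
\item[d3)] Suppose that $\nu=0$ and $\epsilon=0$ for every type. Then $\cM$ is semistable if and only if $\mathcal T$ has a single element.
\end{enumerate}
Whenever one of these statements denies semistability, the class contains a plain unstable microgrid.
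\end{theorem}
\begin{IEEEproof}
For sufficiency we verify the hypothesis of Theorem~\ref{th1} i). For necessity we assume that the class contains no plain unstable microgrid. By Theorem~\ref{th1} ii), each $\omega>0$ then has an admissible pair with all $\Pi_\sigma\ge0$.

d1) \emph{Sufficiency.} The matrix $\Pi_\sigma$ depends on $\lambda$ and $w$ only through $\lambda w$. So we may divide $p$ and all $w$ by $w_0$ and assume $w_0=1$. Put $\ell=p/\nu$ and take the admissible pair
\begin{equation}\label{eq:mult}
\lambda=\frac1{1+j\omega\ell},\qquad \mu=1+j\omega\nu .
\end{equation}
The diagonal entries of $\Pi_\sigma$ are positive. After multiplication by $1+\ell^2\omega^2$, the inequality $\det\Pi_\sigma>0$ becomes
\begin{multline}\label{eq:poly}
\big(w+1-(w\tau r+p)\omega^2\big)^2+\big(w(\tau+r)+\nu+\ell\big)^2\omega^2\\
<4w(1+\epsilon+\ell\tau\omega^2)\big(1+\nu(r+\nu)\omega^2\big).
\end{multline}
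We compare coefficients. For $\omega^0$, the inequality $(w+1)^2\le4w(1+\epsilon)$ is \eqref{eq:low}. For $\omega^4$, the inequality $(w\tau r+p)^2\le4w\tau p(r+\nu)$ is \eqref{eq:high}. The latter also gives $p^2\le(4\nu+2r)w\tau p$. Since $\tau<\nu$, it follows that $\ell^2\le4w\tau\ell+2wr\ell$. The coefficient of $\omega^2$ on the left of \eqref{eq:poly} is therefore at most
\begin{align*}
\big(w(\tau+r)+\nu+\ell\big)^2-2(w+1)\ell\nu
&=\big(w(\tau+r)+\nu\big)^2-2w\ell(\nu-\tau-r)+\ell^2\\
&<(w+1)^2\nu^2-2wr\ell+\ell^2\\
&\le4w(1+\epsilon)\nu^2+4w\tau\ell .
\end{align*}
This is at most the coefficient of $\omega^2$ on the right. So \eqref{eq:poly} holds for all $\omega>0$.

\emph{Necessity.} First normalize the pairs $(\lambda,\mu)$ to unit length and take a convergent subsequence as $\omega\to0$. Next normalize the pairs $(j\omega\lambda,\mu/(j\omega))$ instead, apply the congruence $\diag(1,1/\omega)$ to $\Pi_\sigma$, and take a convergent subsequence as $\omega\to\infty$. In each case the diagonal entries and determinants yield a nonzero limit pair $(\lambda_0,\mu_0)$ with nonnegative real parts and
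\[
|\lambda_0A_\sigma+\mu_0|^2\le4B_\sigma\re\lambda_0\re\mu_0,\qquad\sigma\in\mathcal T .
\]
Here $(A_\sigma,B_\sigma)=(w,w(1+\epsilon))$ in the first limit, and $(A_\sigma,B_\sigma)=(w\tau r,w\tau(r+\nu))$ in the second.

If $\re\lambda_0\re\mu_0>0$, put $c=\re\mu_0/\re\lambda_0$. Dropping the imaginary part on the left gives
\[
(A_\sigma-c)^2\le4(B_\sigma-A_\sigma)c .
\]
Otherwise $\lambda_0A_\sigma+\mu_0=0$ for all $\sigma$. Then $\lambda_0\ne0$, the $A_\sigma$ have a common value $c$, and the same inequality holds. The first limit gives \eqref{eq:low} with $w_0=c>0$, and the second gives \eqref{eq:high} with $p=c\ge0$.

\medskip
d2) If $\lambda\mu=0$ for an admissible pair, then $\det\Pi_\sigma<0$. So write $\lambda=|\lambda|e^{ja}\neq0$ and $\mu=|\mu|e^{jb}\neq0$. Admissibility means $|a|\le\pi/2$ and $0\le b\le\pi$. With $\varrho=w|\lambda fq/\mu|$,
\begin{equation}\label{eq:det}
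\det\Pi_\sigma=w|\lambda\mu fq|\,\big(2h(\omega,a,b)-\varrho-1/\varrho\big),
\end{equation}
where $h$ does not depend on $w$ and is given by
\begin{align*}
|fq|\,h&=2\re(e^{ja}\hat f)\re(e^{-jb}\hat q)-\re(e^{j(a-b)}fq)\\
&=\re\big(e^{j(a+b)}\hat f\,\overline{\hat q}\big)+\re\big(e^{j(a-b)}(\hat f\hat q-fq)\big).
\end{align*}
As $\chi=\hat f\hat q/(fq)$, the second line shows that
\begin{equation}\label{eq:hbound}
h\le|\chi|+|\chi-1| .
\end{equation}
The minimum over $|\lambda/\mu|$ of $\max_\sigma(\varrho+1/\varrho)$ is $\sqrt\kappa+1/\sqrt\kappa$. With \eqref{eq:det} and \eqref{eq:hbound}, this proves necessity.

For sufficiency we need, at each $\omega$, admissible angles for which $h\ge c_*$ and a diagonal entry of $\Pi_\sigma$ is positive. Since $|\chi|>1$, the angle $\varphi=-\frac12\arg(1-1/\chi)$ lies in $(-\pi/4,\pi/4)$ and is continuous in $\omega$. Equality holds in \eqref{eq:hbound} at
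\[
a_*=\varphi-\arg\hat f,\qquad b_*=\arg\hat q-\varphi ,
\]
and both diagonal entries are positive there. If these angles are admissible, we are done. Since $\arg\hat f$ and $\arg\hat q$ lie in $(0,\pi/2)$, two cases remain.

\emph{Case $b_*(\omega)<0$.} Take $b=0$, which makes the second diagonal entry positive. Then $|fq|h=\re\big(e^{ja}(f\bar q+2\epsilon)\big)$. The number $f\bar q+2\epsilon$ has positive real part. So the maximum $h_1(\omega)$ of $h$ over all real $a$ is attained at an admissible angle, and
\[
h_1^2=1+\frac{4\epsilon(1+\epsilon+r\tau\omega^2)}{(1+\tau^2\omega^2)(1+r^2\omega^2)} .
\]
This is nonincreasing in $\omega$, because $r\tau\le\max(r,\tau)^2$. At high frequency $\arg\hat q\to\pi/2$, so $b_*(\omega_1)=0$ for some $\omega_1>\omega$. Therefore
\[
h_1(\omega)\ge h_1(\omega_1)\ge h\big(\omega_1,a_*(\omega_1),b_*(\omega_1)\big)\ge c_* .
\]

\emph{Case $a_*(\omega)<-\pi/2$.} Take $a=-\pi/2$, which makes the first diagonal entry positive. Then $|fq|h=\re\big(je^{-jb}(\bar fq+2\tau\nu\omega^2)\big)$. The maximum $h_2(\omega)$ over all real $b$ is attained in $(0,\pi)$, and
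\begin{equation}\label{eq:h2}
h_2^2=1+\frac{4\tau\nu\omega^2\big(1+(r+\nu)\tau\omega^2\big)}{(1+\tau^2\omega^2)(1+r^2\omega^2)} .
\end{equation}
This is nondecreasing in $\omega$, because $(r+\nu)\tau\ge\min(r,\tau)^2$. At low frequency $\arg\hat f\to0$, so $a_*(\omega_2)=-\pi/2$ for some $\omega_2\in(0,\omega)$. As before, $h_2(\omega)\ge h_2(\omega_2)\ge c_*$.

\medskip
d3) For $\epsilon=\nu=0$ we have $\det\Pi_\sigma=-|\lambda wf\bar q-\bar\mu|^2$. If all $\Pi_\sigma\ge0$, then $\lambda\ne0$ and
\[
wf\bar q=w\big(1+\tau r\omega^2+j\omega(\tau-r)\big)
\]
is the same for all types. This holds at every $\omega$, so $w$, $\tau r$ and $\tau-r$ are common. Hence so are $\tau$ and $r$.

Conversely, let $\mathcal T$ have one element. Each member of $\mathcal M(\mathcal T,0)$ belongs to $\mathcal M(\mathcal T,\nu')$ for some $\nu'>0$. Formulas \eqref{eq:det} and \eqref{eq:h2} do not need $\epsilon>0$, and with $\nu'$ in place of $\nu$ they give $h_2>1$. So $a=-\pi/2$, the maximizing $b$, and $\varrho=1$ make $\Pi_\sigma>0$.
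\end{IEEEproof}

\begin{remark}
For pure integral control, \eqref{eq:high} holds with $p=0$. For a common $\epsilon$, a number $w_0$ satisfying \eqref{eq:low} exists exactly when
\begin{equation}\label{eq:kappa}
\frac{\max w}{\min w}\le\big(\sqrt{1+\epsilon}+\sqrt\epsilon\big)^4 .
\end{equation}
The tolerated mismatch is thus of order $\sqrt\epsilon$ for small $\epsilon$. With $r=0$ and common filters, the same threshold applies whenever $\nu\ge3\epsilon\tau>0$. Indeed, $z=\chi-1$ then satisfies $\re z\ge\epsilon(1-\tau^2\omega^2)$ and $\im z\ge(\nu-\epsilon\tau)\omega\ge2\epsilon\tau\omega$. So $(\im z)^2\ge4\epsilon(\epsilon-\re z)$, which gives $|z|\ge2\epsilon-\re z$ and $|\chi|+|\chi-1|\ge1+2\epsilon$. Letting $\omega\to0$ shows $c_*=1+2\epsilon$.
\end{remark}

\begin{remark}
Condition c1) of \cite{Xiang} assumes $Y\Psi L+L\Psi Y\ge0$. This form vanishes at $\one$, so $L\Psi Y\one=0$ and all $\beta_kG_{kk}$ are equal. A change in a single load breaks it. Condition c2) assumes $Y\Upsilon+\Upsilon Y\ge0$. Evaluation at $\Upsilon^{-1/2}\one$ gives
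\begin{equation}\label{eq:c2}
\sum_{i<k}G_{ik}\left(\sqrt{\frac{I_i^{max}}{I_k^{max}}}+\sqrt{\frac{I_k^{max}}{I_i^{max}}}-2\right)\le\sum_kG_{kk},
\end{equation}
which fails once a line between unequally rated nodes has a large enough conductance. Theorems~\ref{th1} and \ref{th2} have neither restriction. On the other hand, c1) and c2) use the entries of $Y$ and $L$. They may certify a particular microgrid whose class has unstable members, so on a single microgrid neither result contains the other.
\end{remark}

\subsection{Time-varying conductance matrix}
For pure integral control we may take $\ell=0$ in \eqref{eq:mult}, so the multiplier of the electrical network is constant. This leads to a Lyapunov function that does not involve $Y$, and answers the question of \cite[Section V]{Xiang} for slow integral control.

\begin{theorem}\label{th3}
Let $\Phi=0$ and $\nu\tilde L\le E$. Suppose that, for some $w_0>0$ and all $k$,
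\[
\tau_k<\nu,\qquad (w_k-w_0)^2<4\epsilon_kw_kw_0 .
\]
Let $Y(t)$ be symmetric, measurable and bounded, with $\tilde Y(t)\ge\Sigma$. Then all solutions of \eqref{eq:phys} are bounded. Any two solutions with the same value of $\one^T\Psi^{-1}\Theta(0)$ approach each other exponentially, with constants that do not depend on $Y(\cdot)$.
\end{theorem}
\begin{IEEEproof}
Replacing $W$ by $W/w_0$, with $\tilde L$ fixed, does not change \eqref{eq:sys}. So assume $w_0=1$. The difference of the two solutions solves \eqref{eq:sys} in the invariant hyperplane $\mathcal H$. There $y=W^{-1/2}\vartheta$ is orthogonal to $M^{1/2}\one$, and so lies in the range of $\tilde L$. With $\tilde L^\dagger$ the pseudoinverse, put
\[
V=\frac12u^TDu+\frac12y^T(\tilde L^\dagger-\nu E)y+\sum_k\frac{\nu-\tau_k}{w_k+1}\vartheta_k^2 .
\]
The middle term is nonnegative and $\xi=\vartheta-u$, so $V$ is positive definite on $\mathcal H$. From $D\dot u=\xi-\tilde Yu-D\eta$ and $\dot y=-\tilde LW^{-1/2}\xi=-W^{-1/2}\eta$ we get
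\[
\dot V=u^T(\xi-\tilde Yu-D\eta)-\vartheta^TW^{-1}(\xi-\nu\eta)-\sum_k\frac{2(\nu-\tau_k)}{w_k+1}\vartheta_k\eta_k .
\]
Add the first quantity in \eqref{eq:qc} and $\nu$ times the second, and substitute $\vartheta=u+\xi$. With
\[
d_k=\xi_k-\frac{w_k-1}{2}u_k,\qquad c_k=\frac{\nu+w_k\tau_k}{w_k+1}\in(0,\nu),
\]
the result is
\[
\dot V\le-\sum_k\left[\Big(\epsilon_k-\frac{(w_k-1)^2}{4w_k}\Big)u_k^2+\frac{d_k^2-2c_kd_k\eta_k+\nu^2\eta_k^2}{w_k}\right].
\]
Each bracket is positive definite in $(u_k,d_k,\eta_k)$, and $(u,d)$ determines the state. Hence $\dot V\le-cV$ for some $c>0$ independent of $Y(\cdot)$.

For an arbitrary solution, $(\xi,\vartheta-\vartheta(0))$ lies in $\mathcal H$. It obeys the same exponentially stable system with the bounded input $(D^{-1}\tilde Y(t)\vartheta(0),0)\in\mathcal H$, and is therefore bounded.
\end{IEEEproof}

By d1), the factor $4$ in this theorem cannot be increased, even for constant $Y$.

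\section{Numerical examples}\label{sec4}
First take the three-node microgrid of \cite[Section IV]{Xiang}. Its loads are $2$, $5$ and $4\,\Omega$, with $R_k=0.1\,\Omega$, $\alpha_k=0$, $\beta_k=100$ and a triangle as information graph. Change the ratings to $80$, $40$ and $40$\,A. Then \eqref{eq:class} holds with $\Sigma=\diag(0.05,0.02,0.025)$ and $\nu=1/75$\,s. For $w_0=5200$,
\[
\frac{(w_k-w_0)^2}{4w_kw_0}\approx0.0471,\ 0.0173,\ 0.0173,
\]
and each value is less than the corresponding $\epsilon_k$. The microgrid is therefore semistable for all line resistances and all filter time constants below $1/75$\,s, equal or not. By Theorem~\ref{th3}, the lines and loads may also vary arbitrarily within a bounded range, provided no load conductance falls below its nominal value. Condition c1) fails for this microgrid. By \eqref{eq:c2}, condition c2) fails whenever $G_{12}+G_{13}\ge8$\,S.

Next consider a ring of four nodes with $R_k=0.1\,\Omega$, $G_{kk}=0.2$\,S, $\tau_k=0.01$\,s and $\alpha_k=0$. Let $I_k^{max}$ and $\beta_k$ both equal $40$ at the odd nodes and $60$ at the even nodes. The edges $\{1,2\}$ and $\{3,4\}$ have conductance $100$\,S and information weight $0.01$. The other two edges have conductance $0.025$\,S and information weight $1$. Here $\epsilon=0.02$ and $\nu=0.1/2.02>\tau_k$. The spread of $w$ is $2.25$, while \eqref{eq:kappa} allows about $1.757$.

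The span of $\col(1,1,-1,-1)$ and $\col(1,-1,-1,1)$ is invariant under all the matrices in \eqref{eq:sys}. In this basis,
\[
\tilde Y=\diag(0.025,\,20.02),\qquad \tilde L=\diag(20,\,0.2),\qquad W^{1/2}=\begin{bmatrix}50&-10\\-10&50\end{bmatrix}.
\]
So $K$ has diagonal entries $20.825$ and $-0.625$. The corresponding quartic factor of \eqref{eq:char} has a positive leading coefficient, and its coefficient of $s$ is
\[
21.02\cdot0.025\cdot20.825-1.025\cdot20.02\cdot0.625\approx-1.88 .
\]
The quartic therefore has a root with positive real part. Instability can thus occur with four nodes and ratings in the ratio $3:2$.

\section{Conclusion}\label{sec5}
For the resistive model of \cite{Xiang}, network-independent semistability under load and gain bounds has been reduced to a test on the node types, which is exact up to the strictness of an inequality. When $\tau+2r<\nu$, it is equivalent to the scalar conditions \eqref{eq:low} and \eqref{eq:high}. For slow pure integral control, the strict form of \eqref{eq:low} also covers time-varying conductances. The boundary case of the general test, the threshold for a fixed number of nodes, and time-varying conductances with proportional action are not settled here.

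\appendix[Proof of Lemma~\ref{lem4}]
For $c>0$, the substitution $(L,\Upsilon,\Psi,\Phi)\mapsto(c^2L,c\Upsilon,\Psi/c,\Phi/c)$ leaves $W$, $T$ and $\tilde L$ unchanged. We may therefore assume that $p_{ik}=-l_{ik}$ lies in $(0,1)$ for all $i\ne k$.

Let $m$ be large. For each $i<k$, form $A_{ik}\subseteq\{0,\dots,m-1\}$ by including each element independently with probability $p_{ik}$. Put $C_{ik}=\sum_{a\in A_{ik}}S^a$ and $C_{ki}=C_{ik}^T$. The matrix $C_{ik}-p_{ik}\one\,\one^T$ is circulant. Each of its $m$ eigenvalues is a sum of $m$ independent centered variables of modulus at most $1$.

Hoeffding's inequality \cite{Hoeffding} says that a real sum of this kind exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2m))$. Apply it to the real and imaginary parts and take a union bound. For all large $m$, the sets can then be chosen so that
\begin{equation}\label{eq:circ}
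\|C_{ik}-p_{ik}\one\,\one^T\|\le m^{2/3}\qquad\text{for all } i<k .
\end{equation}
In particular $|A_{ik}|/m\to p_{ik}$.

Replace node $i$ by a cluster of $m$ nodes. Each has the original $R_i$, $G_{ii}$ and $\tau_i$, the rating $\sqrt m\,I_i^{max}$, and the gains $\alpha_i/\sqrt m$ and $\beta_i/\sqrt m$. Its type is unchanged. Join clusters $i<k$ by the bipartite graph with adjacency block $C_{ik}$. Give each of these edges information weight $1$ and conductance $G_{ik}/|A_{ik}|$. The two graphs coincide. The first inequality in \eqref{eq:class} holds because $R_iG_{ii}=\epsilon_i$.

Let $J=\one\,\one^T/m$. By \eqref{eq:circ}, the new normalized Laplacian differs by $o(1)$ in norm from
\[
\tilde L\otimes J+\diag(\tilde L_{11},\dots,\tilde L_{nn})\otimes(E-J).
\]
The eigenvalues of this matrix are those of $\tilde L$ together with the numbers $\tilde L_{ii}\in(0,\|\tilde L\|]$, and zero is simple. For large $m$, the new graph is therefore connected and the second inequality in \eqref{eq:class} holds. So the new microgrid is a plain member of $\cM$.

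The states that are constant on each cluster form an invariant subspace of dimension $2n$. On it, the new normalized conductance matrix acts as $\tilde Y$, and the new normalized Laplacian acts as $\tilde L+o(1)$. The eigenvalue with positive real part persists for large $m$. \hfill$\blacksquare$

\end{document}
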